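# Express Attention as a Single Martingale

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gong, Carrell, Dwivedi, and Mackey proved that Thinformer Express approximates causal attention on $n$ bounded tokens to error $O(\log^{3/2}(n)/s)$ while caching $O(s)$ tokens. Their proof rests on the theory of sub-Gaussian thinning developed in several earlier papers. We give a short proof that imports only the Azuma–Hoeffding inequality. A backward recursion writes the error of kernel halving as an explicit martingale, and a large attention error then becomes the tail event of one scalar martingale. The algorithm, hypotheses, and failure probability are unchanged, and the error bound is smaller by a factor of at least $\sqrt2$.

## 1 Introduction

Thinformer Express [12] answers each attention query from a small weighted cache, which it maintains by subsampling and repeated kernel halving. Its main guarantee [12, Thm. 3] bounds the error at all positions of the stream simultaneously.

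The proof of that guarantee has several layers. Kernel halving is first shown to be sub-Gaussian on a good event [10, Thm. 3; 6, Prop. B.2]. This property is transferred from each call's own kernel to a common kernel [3] and accumulated across calls [10, Lem. 14]. Finally, estimates for the softmax numerator and denominator are combined into one for their ratio [6, Thm. 1, Lems. F.1–F.3].

**Our contributions** We prove the theorem without these results, using two observations.

1. *Halving error is a martingale.* Unless a probability is clipped, each linear functional of the kernel halving error equals $\sum_t c_t\xi_t$, where the $\xi_t$ are centered coin flips and the $c_t$ are known before the call starts. This identity and the bound on $\sum_t c_t^2$ are both telescoping sums.
2. *A large attention error is a linear event.* An output coordinate exceeds a threshold exactly when the cache sufficiently overestimates the sum of one fixed function. The denominator therefore needs no estimate.

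**Paper organization** Sec. 2 specifies the algorithm and the tail inequality. Sec. 3 states two lemmas and the theorem and relates them to earlier work, and Sec. 4 discusses scope. Apps. A–C contain the whole proof, including the analysis of kernel halving. App. D, which that proof does not use, recovers the other two theorems of [12].

**Notation** We write $a\wedge b\triangleq\min(a,b)$, $\mathbb I$ for an indicator, and $\|\cdot\|$ for a Euclidean or Hilbert norm. As in [12], the stream $(q_i,k_i,v_i)_{i\ge1}$ of vectors in $\mathbb R^d$ is fixed in advance. We put $x_i\triangleq(k_i,v_i)$. The parameters are a power of two $s$ (called $n_{\rm out}$ in [12]), an integer $\bar m\ge1$ with $2^{\bar m-1}$ dividing $s$, and $\delta\in(0,1)$. The numbers
$$\delta_j\triangleq\frac\delta2\Big(\frac1{\log_2(j+1)}-\frac1{\log_2(j+2)}\Big),\qquad j\ge1,$$
sum to $\delta/2$.

## 2 Background on Thinformer Express and Martingales

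### 2.1 Kernel halving

Kernel halving, $\mathrm{KH}(\eta)$ [10, 6], takes a parameter $\eta\in(0,1)$, points $X=(z_1,\dots,z_N)$ with $N$ even, and a kernel with feature map $\phi$. Put
$$L\triangleq\log(2N/\eta),\quad g_t\triangleq\phi(z_{2t-1})-\phi(z_{2t}),\quad B_t\triangleq\max_{r\le t}\|g_r\|,\quad a_t\triangleq\|g_t\|B_t(L+\tfrac12).$$
Start from $\psi_0=0$. Step $t=1,\dots,N/2$ draws a sign $\varepsilon_t$ whose conditional mean is $-\langle\psi_{t-1},g_t\rangle/a_t$, clipped to $[-1,1]$. It keeps $z_{2t-1}$ if $\varepsilon_t=1$ and $z_{2t}$ otherwise, and sets $\psi_t=\psi_{t-1}+\varepsilon_tg_t$. This is [12, Alg. A.1], whose score $\alpha_t$ equals $-\langle\psi_{t-1},g_t\rangle$.

We call step $t$ *clipped* if $|\langle\psi_{t-1},g_t\rangle|>a_t$. Steps with $g_t=0$ do not move $\psi$, and we omit them from the analysis. The error of the call on a function $f$ is
$$\Delta(f)\triangleq2\sum_{z\text{ kept}}f(z)-\sum_{z\in X}f(z).$$
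If $f=\langle u,\phi(\cdot)\rangle$ on $X$, then $\Delta(f)=\langle u,\psi_{N/2}\rangle$.

The attention kernel of [6, 12] depends on the input $X$ of the call. Its feature map is
$$\phi_X(k,v)\triangleq\Phi(k)\otimes(1,v/V_X),\qquad V_X\triangleq\max_{(k,v)\in X}\|v\|_\infty,\tag{1}$$
with $0/0\triangleq0$. Here $\Phi(k)\triangleq\big(k^{\otimes j}/\sqrt{j!\,d^{j/2}}\big)_{j\ge0}$, so that $\langle\Phi(k),\Phi(k')\rangle=e^{\langle k,k'\rangle/\sqrt d}$.

### 2.2 The Express cache

We describe [12, Algs. 1–5] with weights scaled so that a raw token has weight $1$. Every halving call doubles the weights of the points it keeps.

The first $s$ points are stored in a list $E$. The stream is then read in rounds $m=0,2,4,\dots$. Round $m$ covers the positions in $(2^ms,2^{m+2}s]$, split into three blocks of length $2^ms$. With $p\triangleq m\wedge\bar m$, each block is treated as follows.

1. The block is cut into $2^ps$ consecutive *strata* of length $w=2^{m-p}$. When a stratum opens, one of its positions is drawn uniformly. The point at that position enters a buffer $S_0$ on arrival, with weight $w$. The other points are dropped.
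2. For $0\le i<p$, whenever $S_i$ holds $2^{i+2-p}s$ points, it is halved and the survivors move to $S_{i+1}$. This is a variant of Compress [19].
3. When the block ends, the $s$ points of $S_p$, each of weight $2^m$, move to $E$.

After the third block, $E$ holds $4s$ points and is halved twice. Tab. 1 lists the calls, together with the parameters $\eta$ that Thinformer Express passes to KH.

| Call on | Number of calls | Input size $N$ | Input weight $w$ | Parameter $\eta$ |
|---|---|---|---|---|
| $S_{p-1-j}$, for $0\le j<p$ | $3\cdot4^j$ | $2^{1-j}s$ | $2^{m-1-j}$ | $\beta_m/(3p\,4^j)$ |
| $E$, first | $1$ | $4s$ | $2^m$ | $\beta_m/2$ |
| $E$, second | $1$ | $2s$ | $2^{m+1}$ | $\beta_m/2$ |

**Table 1: Halving calls in round $m$.** Here $\beta_m\triangleq\delta_{m/2+1}$.

Let $\mathcal C_\ell$ be the weighted points in $E$ and the buffers after $\ell$ updates. The output $\hat o_n$ is the average of the values in $\mathcal C_{n-1}\cup\{(x_n,1)\}$, in which a point $(k,v)$ of weight $w$ counts in proportion to $we^{\langle q_n,k\rangle/\sqrt d}$. The exact output $o_n$ is the same average over $x_1,\dots,x_n$ with unit weights.

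Only sampling and halving change weights. Hence, for any function $f$ and $f_i\triangleq f(x_i)\mathbb I[i\le\ell]$,
$$\mathrm{Err}_\ell(f)\triangleq\sum_{(x,w)\in\mathcal C_\ell}wf(x)-\sum_{i\le\ell}f(x_i)=\sum_{\text{strata }J}\Big(wf_{I(J)}-\sum_{i\in J}f_i\Big)+\sum_{\text{calls}}w\,\Delta(f).\tag{2}$$
Here $I(J)$ is the position drawn from $J$, and the sums cover the strata opened and the calls made in the first $\ell$ updates. Strata of length $1$ contribute zero, so we leave them out from now on.

### 2.3 The Azuma–Hoeffding inequality

Say that a martingale difference $Y_t$ has *radius* $\gamma_t$ if, given the past, it lies in an interval of length $2\gamma_t$, where $\gamma_t$ is determined by the past. If $\sum_t\gamma_t^2\le\sigma^2$ always holds, then [4, 13]
$$\mathbb P\Big(\sum_tY_t>z\Big)\le e^{-z^2/(2\sigma^2)}\qquad\text{for all }z>0.\tag{3}$$
Indeed, Hoeffding's lemma $\mathbb E[e^{\lambda Y_t}\mid\text{past}]\le e^{\lambda^2\gamma_t^2/2}$ gives $\mathbb E\exp\sum_t(\lambda Y_t-\lambda^2\gamma_t^2/2)\le1$, and Markov's inequality with $\lambda=z/\sigma^2$ gives (3).

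## 3 Express Attention as a Single Martingale

### 3.1 Kernel halving

The main step, proved in App. A, is an exact formula for the error of one call.

**Lemma 1** (Martingale form of KH). *Run $\mathrm{KH}(\eta)$ on a fixed input, and let $\xi_t\triangleq\varepsilon_t-\mathbb E[\varepsilon_t\mid\varepsilon_1,\dots,\varepsilon_{t-1}]$. For every vector $u$ there are nonrandom numbers $c_t$ with $\sum_tc_t^2\le LB_{N/2}^2\|u\|^2$ such that*
$$\langle u,\psi_{N/2}\rangle=\sum_tc_t\xi_t\qquad\text{whenever no step is clipped.}$$
*The probability that some step is clipped is at most $\eta/2$.*

Each $c_t\xi_t$ is a martingale difference of radius $|c_t|$, whether or not clipping occurs. The terms from successive calls can therefore be concatenated, even when the calls use different kernels.

### 3.2 Express

For $n\ge4s$, position $n$ lies in round $m_n\triangleq2\lceil\log_4(n/(4s))\rceil$. Put $p_n\triangleq m_n\wedge\bar m$,
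$$\Lambda_n\triangleq\log\frac{5s\bar m4^{\bar m}(m_n+5)\log_2^2(m_n/2+3)}{\delta},\qquad\text{and}\qquad\Gamma_n\triangleq\frac{16\,\mathbb I[m_n>\bar m]}{5s\,2^{\bar m}}.$$
The next lemma, proved in App. B, records the totals we need from Tab. 1.

**Lemma 2** (Express schedule). *The parameters $\eta$ of all calls sum to at most $\delta$. For $n>4s$, the calls and strata of the first $n-1$ updates satisfy*
$$L\le\Lambda_n,\qquad\sum_{\rm calls}w^2\le(p_n+1)\frac{n^2}{s^2},\qquad\sum_{\rm strata}w^2\le\Gamma_nn^2.$$

### 3.3 Thinformer Express

In App. C we combine the two lemmas with (3) to obtain the attention guarantee.

**Theorem 1** (Quality of Thinformer Express). *With probability at least $1-\delta$, we have $\hat o_n=o_n$ for all $n\le4s$ and, for all $n>4s$,*
$$\|\hat o_n-o_n\|_\infty\le\tau_n\triangleq\rho_n\sqrt{2\log\frac{2d}{\delta_n}}\ \sqrt{\frac{8(d+1)(p_n+1)\Lambda_n}{s^2}+\Gamma_n},$$
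*where*
$$\rho_n\triangleq\frac{\exp\big((\|q_n\|^2+\max_{i\le n}\|k_i\|^2)/(2\sqrt d)\big)\,\max_{i\le n}\|v_i\|_\infty}{\frac1n\sum_{i\le n}\exp(\langle q_n,k_i\rangle/\sqrt d)}.$$

In the same notation, the bound of Gong et al. [12, Thm. 3] is
$$\rho_n\sqrt{2\log\frac{2(d+1)}{\delta_n}}\ \sqrt{\frac{16(d+1)(p_n+\frac{16}3)\Lambda_n}{s^2}+4(d+1)\Gamma_n}\ \ge\ \sqrt2\,\tau_n.$$
Thus Thm. 1 implies their theorem, in both its explicit and asymptotic forms. It also removes the factor $d+1$ from the subsampling term.

We keep from [12] the decomposition (2) and the geometric summation over rounds, which also underlie compactor sketches [14]. Tab. 2 shows what becomes of the remaining steps.

| Step in the earlier proof | In this proof |
|---|---|
| Moment generating function induction for an auxiliary walk, a recursion for its variance parameter, and agreement of that walk with KH [10, 6] | Two telescoping sums for KH itself, followed by (3) |
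| Sub-Gaussianity on nested events and its additivity [12, App. D; 10] | Not needed, as the martingale is defined everywhere |
| Ordering of kernels and inclusion of their function spaces [12, App. E; 3] | Not needed, as each call contributes only scalars |
| A kernel seminorm bound and three lemmas for the softmax ratio [6] | One test function |

**Table 2: Comparison with the proof in [12].**

Both of our observations have precedents. The norm identity in App. A is a vector form of a covariance computation of Alweiss et al. [2, Lem. 2.9], and the same contraction drives the induction of Dwivedi and Mackey [10, Thm. 3]. Those works propagate a bound on the law of the walk, whereas we solve for its path. Expanding a linear process in its rounding errors, telescoping the squared coefficients, and applying (3) is a known method in load balancing [18; 5, Lem. 3.3]. Rounding with linear feedback is also used in quantization [7]. Turning a threshold on a ratio into a linear statistic is Fieller's device [11], and Li [16] centers values at the exact output when analyzing a sampling estimator of attention.

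We know of no proof of [12, Thm. 3] other than the original. The streaming results of Kochetkova et al. [15] and Chen et al. [8] and the coreset results of Liberty et al. [17] and Cohen [9] concern other constructions and guarantees. Aden-Ali [1] gives a sharper balancing walk, but substituting it for KH would change the algorithm.

## 4 Reflections and Conclusions

The accuracy of Thinformer Express comes down to the fact that the bias of KH is linear in its accumulated error, so the bias can be absorbed into the test vector. Our gain is in the proof and the constants, and the rate in $s$ and $n$ is that of [12]. Like the original, our argument needs a stream that does not depend on the algorithm's coins, because the test function must be fixed before they are tossed. It does not cover tokens generated from earlier approximate outputs.

## A Proof of Lem. 1: Martingale form of KH

Fix $T\le N/2$. Set $u_T\triangleq u$ and, for $t=T,\dots,1$, define the nonrandom quantities
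$$c_t\triangleq\langle u_t,g_t\rangle,\qquad u_{t-1}\triangleq u_t-\frac{c_t}{a_t}g_t.$$
If step $t$ is not clipped, then $\varepsilon_t=\xi_t-\langle\psi_{t-1},g_t\rangle/a_t$, so
$$\langle u_t,\psi_t\rangle=\langle u_t,\psi_{t-1}\rangle+c_t\varepsilon_t=\langle u_{t-1},\psi_{t-1}\rangle+c_t\xi_t.$$
Also, since $\|g_t\|\le B_t\le B_T$, we have $2a_t-\|g_t\|^2\ge2L\|g_t\|^2$ and
$$\|u_t\|^2-\|u_{t-1}\|^2=c_t^2\,\frac{2a_t-\|g_t\|^2}{a_t^2}\ge c_t^2\,\frac{2L}{B_T^2(L+\frac12)^2}.$$
Both displays telescope, giving
$$\langle u,\psi_T\rangle=\sum_{t\le T}c_t\xi_t\ \text{ if no step }t\le T\text{ is clipped},\qquad\sum_{t\le T}c_t^2\le\frac{(L+\frac12)^2}{2L}B_T^2\|u\|^2.\tag{4}$$
Because $L\ge\log4$, we have $(L+\frac12)^2\le2L^2$. Taking $T=N/2$ proves the first claim.

For the second claim, take $T<N/2$ and $u=g_{T+1}$ in (4), so that $\sum_tc_t^2\le a_{T+1}^2/(2L)$. If $T+1$ is the first clipped step, then $|\sum_tc_t\xi_t|>a_{T+1}$. By (3), this has probability at most $2e^{-L}=\eta/N$. A union bound over the $N/2$ steps completes the proof. ∎

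## B Proof of Lem. 2: Express schedule

**Parameters.** By Tab. 1, the parameters of round $m$ sum to at most $2\beta_m$, and $\sum_{\text{even }m}2\beta_m=\delta$. Each call of round $m$ has
$$2N/\eta\le\max(6p2^p,16)\,s/\beta_m\le4\bar m4^{\bar m}s/\beta_m.$$
The inequality $\log_2(1+x)\ge x$ on $[0,1]$ gives $\beta_m\ge\delta/\big((m+4)\log_2^2(m/2+3)\big)$. Hence $L\le\Lambda_n$ whenever $m\le m_n$.

**Weights.** Since $2^{m_n}s<n$,
$$\sum_{\text{even }m\le m_n}4^m\le\frac{16}{15}\,\frac{n^2}{s^2}\qquad\text{and}\qquad\sum_{\text{even }m<m_n}4^m\le\frac1{15}\,\frac{n^2}{s^2}.\tag{5}$$
In round $m$, each of the $p$ halved buffers contributes $\frac34\cdot4^m$ to $\sum w^2$. The two calls on $E$ contribute $5\cdot4^m$, and they occur within the first $n-1$ updates only if $m<m_n$. The total for calls is therefore at most $(\frac45p_n+\frac13)n^2/s^2$.

Strata of length above $1$ occur only when $m>\bar m$. Those of round $m$ contribute $3\cdot2^{\bar m}s\cdot4^{m-\bar m}$, so their total is at most $\Gamma_nn^2$ by (5). ∎

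## C Proof of Thm. 1: Quality of Thinformer Express

For $n\le4s$, the cache $\mathcal C_{n-1}$ holds all earlier points with unit weight, so $\hat o_n=o_n$.

Let $G$ be the event that no step of any call is clipped. Apply Lem. 1 conditionally on the history before each call. With Lem. 2, this gives $\mathbb P(G^c)\le\delta/2$.

Fix $n>4s$ and one of the $2d$ signed coordinate vectors $y$, and put $\theta\triangleq\langle y,o_n\rangle+\tau_n$. Since $\sum_n\delta_n=\delta/2$, it suffices to show
$$\mathbb P\big(G\text{ and }\langle y,\hat o_n\rangle>\theta\big)\le\delta_n/(2d).\tag{6}$$
Write $V\triangleq\max_{i\le n}\|v_i\|_\infty$, $R\triangleq\max_{i\le n}\|k_i\|$,
$$D\triangleq\sum_{i\le n}e^{\langle q_n,k_i\rangle/\sqrt d},\qquad\text{and}\qquad M\triangleq Ve^{(\|q_n\|^2+R^2)/(2\sqrt d)},$$
so that $\rho_n=nM/D$. Both outputs are convex combinations of $v_1,\dots,v_n$. Hence $\theta\ge-V$, and the event in (6) is empty unless $\theta<V$. We may thus assume $V>0$ and $|\theta|\le V$.

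**The test function.** Define the nonrandom function
$$f(k,v)\triangleq e^{\langle q_n,k\rangle/\sqrt d}\,\big(\langle y,v\rangle-\theta\big).$$
The inequality $\langle y,\hat o_n\rangle>\theta$ says that $f(x_n)+\sum_{(x,w)\in\mathcal C_{n-1}}wf(x)>0$. Meanwhile $\sum_{i\le n}f(x_i)=-\tau_nD$. Subtracting shows that
$$\langle y,\hat o_n\rangle>\theta\iff\mathrm{Err}_{n-1}(f)>\tau_nD.\tag{7}$$

**The martingale.** We examine the two kinds of terms in (2), with $\ell=n-1$.

Since $0<e^{\langle q_n,k_i\rangle/\sqrt d}\le M/V$ for $i\le n$, every $f_i$ lies in $\frac MV[-V-\theta,\,V-\theta]$. This includes the zeros $f_i$ with $i\ge n$ in an unfinished stratum. Each stratum term therefore has mean zero given the earlier draws, and radius $wM$.

For a call with input $X$, (1) shows that $f=\langle u,\phi_X(\cdot)\rangle$ on $X$, where $u\triangleq\Phi(q_n)\otimes(-\theta,V_Xy)$. Moreover,
$$\|u\|^2\le2V^2e^{\|q_n\|^2/\sqrt d},\qquad B_{N/2}^2\le4\max_{z\in X}\|\phi_X(z)\|^2\le4(d+1)e^{R^2/\sqrt d}.$$
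By Lems. 1 and 2, the call's term equals $\sum_twc_t\xi_t$ on $G$, with coefficients that are known when the call starts and always satisfy $\sum_tc_t^2\le8(d+1)M^2\Lambda_n$.

Let $Z$ be the sum of all stratum terms and all terms $wc_t\xi_t$ from the first $n-1$ updates. List them in the order of the random draws, padded with zeros to a fixed length. Whether a draw takes place, and its coefficient, are determined by the earlier draws. So $Z$ is a sum of martingale differences, and by Lem. 2 their squared radii total at most
$$\sigma^2\triangleq n^2M^2\Big(\frac{8(d+1)(p_n+1)\Lambda_n}{s^2}+\Gamma_n\Big).$$
On $G$ we have $\mathrm{Err}_{n-1}(f)=Z$, and by definition $\tau_nD=\sigma\sqrt{2\log(2d/\delta_n)}$. Now (7) and (3) give (6). ∎

## D Express with other halving algorithms

Tab. 1 also yields Thms. 1 and 2 of [12], which allow any halving algorithm in place of KH. The arguments in this section are those of [12] with shorter bookkeeping. Nothing is discarded before update $4s$, so we take $n\ge4s$.

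**Proposition D.1** (Cost and quality of Express).

*(a) Suppose that halving $N$ points takes time $r(N)$ and nondecreasing workspace $h(N)$. Then Express stores at most $6s$ points and uses space at most $6sd+h(4s)$. Halving and sampling over $n$ updates take time at most*
$$\lceil\log_4(n/s)\rceil\Big(r(4s)+r(2s)+3\sum_{j=0}^{\bar m-1}4^jr(2^{1-j}s)+3\cdot2^{\bar m}s\Big).$$
*For KH, $r(N)=O(dN^2)$, and this time is $O(ds^2\log(2s)\log(n/s))$.*

*(b) Let $\kappa$ be a kernel with reproducing kernel Hilbert space $\mathcal H$, and let $N\nu(N)$ be nondecreasing. Give the calls arbitrary fixed parameters $\eta$. Suppose that, conditionally on its history, each call in the first $n$ updates has an event $A$, determined by its own draws and of probability at least $1-\eta/2$, with*
$$\mathbb E\big[\mathbb I[A]\,e^{\Delta(f)}\big]\le e^{N^2\nu(N)^2\|f\|^2/2}\qquad\text{for all }f\in\mathcal H.$$
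*The intersection $\mathcal E$ of these events has probability at least $1-\frac12\sum\eta$, the sum running over the calls of rounds $m\le m_n$. For all $f\in\mathcal H$, it satisfies $\mathbb E\big[\mathbb I[\mathcal E]\,e^{\mathrm{Err}_n(f)/n}\big]\le e^{\nu_{\rm E}^2\|f\|^2/2}$, where*
$$\nu_{\rm E}^2\triangleq\tfrac{16}{15}(16+3p_n)\big(\nu(4s)^2+\nu(2s)^2\big)+\Gamma_n\max_{i\le n}\kappa(x_i,x_i).$$

*Proof.* (a) The first $n$ updates meet $\lceil\log_4(n/s)\rceil$ rounds. Each round makes the calls in Tab. 1 and at most $3\cdot2^{\bar m}s$ uniform draws, which gives the time bound.

Between updates, $|E|\le3s$. If $S_p$ is nonempty, it holds at most $s$ points and the other buffers are empty. Otherwise $|S_0|<2^{2-p}s$, and $|S_i|\le3\cdot2^{i-p}s$ for $1\le i<p$, since such a buffer fills in four equal batches. In either case the buffers hold fewer than $3s$ points. An update adds at most one point, and the calls reuse one workspace.

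(b) The probability estimate is a union bound. Now integrate out the terms of (2) from last to first. A call adds at most $w^2N^2\nu(N)^2\|f\|^2/(2n^2)$ to the exponent, by hypothesis. A stratum adds at most $w^2\max_{i\le n}\kappa(x_i,x_i)\|f\|^2/(2n^2)$, by Hoeffding's lemma and $f(x)^2\le\kappa(x,x)\|f\|^2$. Since buffer calls have $N\le2s$, Tab. 1 gives
$$\sum_{\text{calls of round }m}w^2N^2\nu(N)^2\le(16+3p)\,4^ms^2\big(\nu(4s)^2+\nu(2s)^2\big).$$
Sum over rounds using (5). For the strata, use the count in App. B, which covers all rounds $m\le m_n$. ∎
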